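# Tight Lower Bounds for Least Squares Problems on Multitrees

Claude

*Autonomous unpublished manuscript*

***Abstract*— Amice and Parrilo showed that, for least-squares problems structured by a multitree poset, eliminating large intervals before small ones causes cancellations that sparsify the optimality conditions. We determine how far this method can be improved. First, no other symmetric elimination order does better. On every multitree and for generic data, their order exactly minimizes both the size of the Cholesky factor and the operation count, with all cancellations taken into account. Second, we prove an unconditional lower bound for arbitrary algorithms in exact arithmetic. It is a sum of rectangular matrix multiplication costs that can be read off the multitree. When the block dimensions at each node are comparable, we match it on every multitree, up to an arbitrarily small power of the dimension. Finally, outside multitrees and with rectangular data blocks, intervals of at most four nodes can force every symmetric elimination order to have cubic cost.**

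## I. Introduction

Optimal decentralized control over a partially ordered set (poset) $\mathcal P$ leads to model matching problems of the form

$$\min_{X\in\mathcal I(\mathcal P)}\|A-CXB\|^2, \tag{1}$$

in which all four matrices lie blockwise in the incidence algebra $\mathcal I(\mathcal P)$ [1]–[4]. The posets without diamonds, called multitrees, were singled out by Nayyar and Lessard [5] for the simple structure of their optimal controllers.

Amice and Parrilo [1] studied the finite-dimensional version of (1). Its optimality conditions are a linear system indexed by the intervals of $\mathcal P$. They found that, on a multitree, entries of this system cancel whenever each interval is eliminated before its subintervals. They left the exact computational consequences, and the case of posets with diamonds, for future work.

The classical lower bounds for sparse elimination [6], [7] cannot settle these questions, because they assume that nothing cancels. Even under that assumption, minimizing storage and minimizing work are distinct NP-hard problems on general graphs [8], [9]. Moreover, an algorithm for (1) need not eliminate at all. When $\mathcal P$ is a chain, the problem reduces to dense triangular factorizations and products, whose cost is governed by the exponent $\omega$ of matrix multiplication [10], [11]. We know of no corresponding result for general multitrees, or even for rooted trees.

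We prove three results. All assume that the diagonal blocks of $C$ are square or tall and that those of $B$ are square or wide.

- For generic data on any multitree, the orders of [1] minimize storage and work simultaneously among all symmetric elimination orders. When the unknown blocks are scalars, they are the only minimizers (Theorem 1).
- For scalar unknowns and generic rectangular data blocks, a single diamond prevents every order from attaining the sparsity found in [1]. There are posets with $N$ intervals, each of at most four nodes, on which every order costs $\Omega(N^3)$ (Theorem 2).
- On any multitree with comparable block dimensions at each node, the arithmetic complexity of (1) is an explicit sum $\Phi$ of rectangular matrix multiplication costs, up to an arbitrarily small power of the dimension (Theorem 3).

For scalar unknowns and bounded data blocks, the best elimination order on a multitree costs $\Theta(\sum|\mathcal T|^4)$, with the sum taken over all intervals $\mathcal T$. In contrast, $\Phi=O(\log n\sum|\mathcal T|^{\omega-2})$ for a multitree with $n\ge2$ nodes. The lower bound in Theorem 3 uses no hardness conjecture, but its numerical value depends on the true cost of matrix multiplication, which is unknown.

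Section II collects background and Section III states the problem. The results are proved in Section IV.

### A. Notation

Sets are written in calligraphic letters and operators on matrices in boldface. The norm is the Frobenius norm, and $e_x$ is a coordinate vector. The submatrix of $Y$ with (block) rows $\mathcal U$ and columns $\mathcal V$ is $Y[\mathcal U,\mathcal V]$, and $Y[\mathcal U]=Y[\mathcal U,\mathcal U]$. Logarithms have base two.

## II. Mathematical Preliminaries

### A. Posets

We follow the conventions of [1]. Let $(\mathcal P,\sqsubseteq)$ be a poset with $n$ nodes. The *ancestors* of $i$ form the set $\uparrow i=\{k: k\sqsubseteq i\}$, and its *descendants* form $\downarrow i=\{k:k\sqsupseteq i\}$. A node is comparable to itself. The nonempty intervals $[j,i]=\{k:j\sqsubseteq k\sqsubseteq i\}$, ordered by inclusion, form the poset $\mathrm{Int}(\mathcal P)$, of size $N$.

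A block matrix $Y$ lies in $\mathcal I(\mathcal P)$ if $Y_{ij}=0$ unless $j\sqsubseteq i$. This property is preserved by products and inverses. We write $\boldsymbol\Pi$ for the orthogonal projection that sets all other blocks to zero.

**Definition 1.** *A* diamond *consists of two incomparable nodes together with a common ancestor and a common descendant. A* multitree *is a poset with no diamond, that is, one whose intervals are all chains.*

### B. The Cost of Elimination

Let $E$ be a positive definite matrix and $\pi$ an ordering of its indices. Elimination always means symmetric elimination, with diagonal pivots taken in the order $\pi$. Let $\mathcal S_a$ be the set of indices that precede $a$, and let $E/\mathcal S_a$ be the Schur complement left after eliminating them.

**Definition 2.** *The* graph of the factor*, $\mathcal G_\pi$, joins $a$ to a later index $b$ if $(E/\mathcal S_a)_{ab}\neq0$. Let $d_\pi(a)$ be the number of later neighbors of $a$. For $k\ge1$, set*

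$$W_k(\pi)=\sum_a\binom{d_\pi(a)}{k},\qquad K_k(\pi)=\#\{(k+1)\text{-cliques of }\mathcal G_\pi\}.$$

This graph records actual nonzero values, so it accounts for every cancellation. The Cholesky factor has $W_1=K_1$ off-diagonal nonzeros.

The pivot $a$ updates one entry for each unordered pair $b,c$ of its later neighbors, with $b=c$ allowed. Elimination therefore performs $W_1+W_2$ updates. An implementation could also skip every update to an entry that is going to cancel before it is used. It would then perform $K_1+K_2$ updates. We bound both counts.

### C. Arithmetic Complexity

**Definition 3.** *A* program of length $T$ *is a sequence of $T$ steps, each applying a smooth function to at most two real inputs or earlier results. Some of these values are designated as outputs. The program is* arithmetic *if it uses only $+,-,\times,\div$ and constants.*

Our lower bounds require a program to be defined and correct only on some nonempty open set of inputs. They therefore allow square roots. They also allow finitely many sign tests, since one can shrink the open set until each test has a constant outcome.

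The *rank* of a bilinear map is the least number of products of two linear forms whose span contains all its coordinates. The map has *border rank* at most $\rho$ if it lies in the Zariski closure, over $\mathbb C$, of the maps of rank at most $\rho$. Neither quantity increases under *restriction*, that is, composition with linear maps on the two inputs and the output.

Write $\langle a,b,c\rangle$ for the product of an $a\times b$ matrix and a $b\times c$ matrix. Its asymptotic rank is

$$\mu(a,b,c)=\lim_{t\to\infty}\big(\operatorname{rank}\langle a^t,b^t,c^t\rangle\big)^{1/t},$$

which is the same over $\mathbb R$ and $\mathbb C$. We use the following standard facts [11]–[14].

- **(F1)** The function $\mu$ is symmetric, nondecreasing and submultiplicative. Also $\max(ab,bc,ac)\le\mu(a,b,c)\le abc$ and $\mu(a,a,a)=a^\omega$.
- **(F2)** For fixed $a,b,c$ and $\eta>\mu(a,b,c)$, the product $\langle a^t,b^t,c^t\rangle$ has an arithmetic program of length $O(\eta^t)$.
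- **(F3)** The direct sum of $t$ copies of $\langle a,b,c\rangle$ has border rank at least $t\,\mu(a,b,c)$.

Fact (F3) is the rectangular form of Schönhage's asymptotic sum inequality. It follows, for instance, from Strassen's duality theorem [14], which expresses asymptotic rank as a maximum of functionals that are additive under direct sums and bounded by border rank.

**Lemma 1.** *For every $\epsilon>0$ and all $a,b,c\le\nu$, the product $\langle a,b,c\rangle$ has an arithmetic program of length $O_\epsilon(\nu^\epsilon\mu(a,b,c))$.*

*Proof:* Fix an integer $k\ge4/\epsilon$. Let $\theta\ge2$ be the least power of two with $\theta^k\ge\nu$, so that $\theta\le2\nu^{1/k}$. Round $a,b,c$ up to powers $\theta^{k_1},\theta^{k_2},\theta^{k_3}$, where $0\le k_i\le k$. Apply (F2), with $\eta$ equal to twice the asymptotic rank, to the finitely many triples $(2^{k_1},2^{k_2},2^{k_3})$. The resulting length is $O_k(\theta\,\mu(\theta^{k_1},\theta^{k_2},\theta^{k_3}))$, which is $O_k(\theta^4\mu(a,b,c))$ by (F1). $\square$

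The next lemma is a version of Strassen's argument for removing divisions [15].

**Lemma 2.** *Suppose that a program of length $T$ computes a rational map $\varphi$ on a nonempty open set. Then the second derivative of $\varphi$ has border rank at most $2T$ at every point where $\varphi$ is defined.*

*Proof:* For a step $f=\psi(f_1,f_2)$, let $\psi_1,\psi_2$ be the partial derivatives of $\psi$ evaluated at $(f_1,f_2)$. Then

$$\nabla^2f=\psi_1\nabla^2f_1+\psi_2\nabla^2f_2+df_1\otimes d\psi_1+df_2\otimes d\psi_2 .$$

Inputs have zero Hessian. Hence, at each point of the open set, the Hessians of all outputs lie in the span of $2T$ products of linear forms. The polynomials defining border rank at most $2T$ thus vanish at $\nabla^2\varphi$ on an open set. Since $\nabla^2\varphi$ is rational, they vanish wherever it is defined. $\square$

## III. Problem Formulation

**Problem 1.** *Each node $i$ has positive integer dimensions $p_i\le r_i$ and $q_i\le w_i$. The data $A,B,C\in\mathcal I(\mathcal P)$ have blocks*

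$$A_{ij}\in\mathbb R^{r_i\times w_j},\qquad C_{ij}\in\mathbb R^{r_i\times p_j},\qquad B_{ij}\in\mathbb R^{q_i\times w_j}.$$

*The data are* admissible *if $C$ has full column rank and $B$ has full row rank. Given admissible data, find the minimizer $X^\star$ of (1), with blocks in $\mathbb R^{p_i\times q_j}$.*

We say that the *unknowns are scalar* if $p_i=q_i=1$ for all $i$. Let $C_0$ and $B_0$ be the block diagonal matrices with blocks $[I\ \ 0]^T$ and $[I\ \ 0]$. They satisfy $C_0^TC_0=I$ and $B_0B_0^T=I$.

Put $G=C^TC$, $H=BB^T$ and $R=\boldsymbol\Pi(C^TAB^T)$. The optimality conditions [1, Theorem 1] are

$$\boldsymbol E(X):=\boldsymbol\Pi(GXH)=R. \tag{2}$$

To count scalar operations, we index (2) by the entries of $X$. Order the rows of $X$ by replacing each node $i$ with a chain of $p_i$ elements, and call the resulting poset $\mathcal P_{\rm row}$. Define $\mathcal P_{\rm col}$ in the same way from the $q_i$. Both are multitrees if $\mathcal P$ is. Let $\bar x$ denote the node to which a row or column $x$ belongs.

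**Definition 4.** *A* cell *is a pair $(x,y)\in\mathcal P_{\rm row}\times\mathcal P_{\rm col}$ with $\bar y\sqsubseteq\bar x$. The set $\mathcal X$ of cells is ordered by*

$$(x',y')\preceq(x,y)\iff x'\sqsubseteq x\ \text{ and }\ y\sqsubseteq y'.$$

*An elimination order is* outside-in *if each cell precedes all cells strictly below it.*

For scalar unknowns, identifying $(i,j)$ with $[j,i]$ gives $\mathcal X=\mathrm{Int}(\mathcal P)$. The outside-in orders are then exactly the reverse linear extensions used in [1]. For general blocks, each order of [1] becomes outside-in when every block is traversed by rows from last to first, and each row from left to right.

The matrix $E$ of (2) is positive definite, with entries

$$E_{(x,y),(x',y')}=G_{xx'}H_{yy'}. \tag{3}$$

**Remark 1.** The entries of the Schur complements of $E$ are finitely many rational functions of $(B,C)$, defined for all admissible data. We call the data *generic* if each of these functions that is not identically zero is nonzero there. This excludes a set of measure zero. To prove that an edge of $\mathcal G_\pi$ is present for generic data, it suffices to exhibit one admissible pair $(B,C)$ for which it is present.

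## IV. Main Results

Section IV-A gives a factorization of (2) that supplies all our upper bounds. Sections IV-B and IV-C treat elimination, on multitrees and on other posets. Section IV-D treats arbitrary programs.

### A. Factoring the Optimality Conditions

**Proposition 1.** *Let $\mathcal P$ be a multitree and let the data be admissible. There are matrices $L\in\mathcal I(\mathcal P_{\rm row})$ and $M\in\mathcal I(\mathcal P_{\rm col})$ with unit diagonals, and positive diagonal matrices $D,\Delta$, with the following properties.*

1. *$L^TDL$ agrees with $G$, and $M\Delta M^T$ agrees with $H$, at all comparable pairs of indices.*
2. *The minimizer is*
$$X^\star=L^{-1}D^{-1}\,\boldsymbol\Pi\big(L^{-T}RM^{-T}\big)\,\Delta^{-1}M^{-1}. \tag{4}$$
3. *If $\pi$ is outside-in, every edge of $\mathcal G_\pi$ joins comparable cells.*

The factors are incomplete Cholesky factors without fill [16]. Related factorizations occur in the theory of homogeneous cones [17], [18]. Part 3 is the entrywise form of the sparsity that follows from [1, Theorem 3].

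*Proof:* Process the elements $x$ of $\mathcal P_{\rm row}$, descendants first. Set $L_{xx}=1$ and

$$D_xL_{xx'}=G_{xx'}-\sum_{z\sqsupset x}L_{zx}D_zL_{zx'}\qquad(x'\sqsubseteq x).$$

The case $x'=x$ defines $D_x$, and we must check that $D_x>0$. The matrices $G[\downarrow x]$ and $L[\downarrow x]^TD[\downarrow x]L[\downarrow x]$ agree at comparable pairs by construction. Two incomparable elements of $\downarrow x$ have no common descendant, and neither do their nodes, so both matrices vanish at such pairs. The matrices are therefore equal, and positive definiteness of $G$ gives $D_x>0$. The same construction on the reversed poset gives $M^T$ and $\Delta$. This proves part 1.

We claim that (3) is unchanged when $G$ and $H$ are replaced by $L^TDL$ and $M\Delta M^T$. Both versions vanish unless $\bar x,\bar x'$ have a common descendant $s$ and $\bar y,\bar y'$ have a common ancestor $t$. In that case all four nodes lie in the chain $[t,s]$, and part 1 applies.

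Hence $\boldsymbol E=\boldsymbol F^*\boldsymbol D\boldsymbol F$, where $\boldsymbol F(X)=LXM$ and $\boldsymbol D(X)=DX\Delta$ act invertibly on $\mathcal I(\mathcal P)$. The adjoint of $\boldsymbol F^{-1}$ is $Y\mapsto\boldsymbol\Pi(L^{-T}YM^{-T})$, which gives (4).

The entry of $\boldsymbol F$ in row $a=(x,y)$ and column $b=(x',y')$ is $L_{xx'}M_{y'y}$. It equals one if $b=a$ and vanishes unless $b\preceq a$. In an outside-in order, $\boldsymbol F^*\boldsymbol D\boldsymbol F$ is thus the unique factorization of $E$ into unit lower triangular, diagonal and unit upper triangular factors. It follows that $(E/\mathcal S_a)_{ab}=\boldsymbol D_{aa}\boldsymbol F_{ab}$ for every later $b$, which proves part 3. $\square$

### B. Optimal Elimination Orders

Let $\delta(a)$ be the number of cells strictly below $a$. Let $\chi_k$ be the number of chains of $k+1$ cells in $\mathcal X$.

**Theorem 1.** *Let $\mathcal P$ be a multitree and let the data be generic. For every ordering $\pi$ of the cells and every $k\ge1$,*

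$$K_k(\pi)\ge\chi_k,\qquad W_k(\pi)\ge\sum_{a\in\mathcal X}\binom{\delta(a)}{k}. \tag{5}$$

*Every outside-in order attains equality in both bounds for all $k$. If the unknowns are scalar, every other order has $W_1(\pi)>\chi_1$.*

The competing orders may interleave entries of different blocks, and they are credited with every cancellation they produce.

In a multitree, an interval of $h$ nodes has $\binom{h+1}2$ subintervals and $\binom{h+3}4$ weakly nested pairs of subintervals. This gives the following consequence.

**Corollary 1.** *For scalar unknowns and generic data on a multitree, the smallest Cholesky factor has $\Theta(\sum|\mathcal T|^2)$ nonzeros, where $\mathcal T$ ranges over $\mathrm{Int}(\mathcal P)$. The least number of pivots plus updates is $\Theta(\sum|\mathcal T|^4)$, under either way of counting updates.*

**Example 1.** On a chain of $n$ nodes with scalar unknowns, the minima are $W_1\sim n^4/24$, $W_2\sim n^6/240$ and $K_2\sim n^6/720$. Dense elimination stores about $n^4/8$ entries and makes about $n^6/48$ updates. Cancellation thus saves asymptotically a factor of $3$ in storage and at most $15$ in work.

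The proof does not attempt to identify the cancellations of an arbitrary order. It uses a local condition that rules them out. The *box* of a set of cells is $\mathcal U\times\mathcal V$, where $\mathcal U$ is the set of its rows and $\mathcal V$ the set of its columns. A box may contain pairs that are not cells.

**Lemma 3.** *Let $\mathcal P$ be any poset and let the data be generic. Let $a=(x,y)$ and $b=(x',y')$ be distinct cells, with $x,x'$ comparable and $y,y'$ comparable. If $a$ is the earliest cell of $\{x,x'\}\times\{y,y'\}$, then $ab$ is an edge of $\mathcal G_\pi$.*

*Proof:* If $x=x'$, take $C=C_0$. Otherwise write $\{x,x'\}=\{u,v\}$ with $v\sqsubset u$, and take $C=C_0(I+e_ue_v^T)$. In both cases $C$ is admissible, $G_{xx'}=1$, and $G$ has no nonzero entry between $\{x,x'\}$ and its complement. Choose $B$ in the same way for $y,y'$.

By (3), the cells of the box are decoupled from all other cells. None of them lies in $\mathcal S_a$, so $(E/\mathcal S_a)_{ab}=E_{ab}=1$. Remark 1 completes the proof. $\square$

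*Proof of Theorem 1:*

**Cliques.** This step is valid for every poset. Call a box $\mathcal U\times\mathcal V$ *full* if $\mathcal U$ and $\mathcal V$ are chains and all its pairs are cells. Call a set of cells a *flag* if it can be listed as $a_1,\dots,a_h$ so that each $a_t$ is the earliest cell in the box of $\{a_t,\dots,a_h\}$. The empty set is a flag. By Lemma 3, a flag whose box is full is a clique of $\mathcal G_\pi$.

For a full box, let $f_h(\mathcal U,\mathcal V)$ count the flags of size $h$ with row set exactly $\mathcal U$ and column set exactly $\mathcal V$. If $h=0$ or either set is empty, this number does not depend on $\pi$. Otherwise let $(x,y)$ be the earliest cell of the box.

Every flag being counted begins with $(x,y)$. Deleting that cell leaves a flag that misses row $x$ or column $y$, since a flag with the same box would have to contain $(x,y)$. Conversely, $(x,y)$ can be prepended to any flag with one of the resulting pairs of row and column sets. Hence

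$$f_h(\mathcal U,\mathcal V)=f_{h-1}(\mathcal U\setminus x,\mathcal V)+f_{h-1}(\mathcal U,\mathcal V\setminus y)+f_{h-1}(\mathcal U\setminus x,\mathcal V\setminus y).$$

By induction, $f_h(\mathcal U,\mathcal V)$ depends only on $h$, $|\mathcal U|$ and $|\mathcal V|$, and not on $\pi$. (This is the familiar invariance of the face numbers of pulling triangulations of a product of two simplices [19].)

Every chain of cells has a full box. Indeed, its rows and columns form chains, and if $(x_0,y_0)$ is its least cell, then each of its rows $x$ and columns $y$ satisfy $\bar y\sqsubseteq\bar y_0\sqsubseteq\bar x_0\sqsubseteq\bar x$. In an outside-in order every chain is also a flag, because the greatest cell of a chain lies above all cells of its box.

So for outside-in orders, and hence for all orders,

$$\#\{\text{flags of size }k+1\text{ with a full box}\}\ge\chi_k. \tag{6}$$

This proves the first bound in (5).

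**Degrees.** The quantity $W_k(\pi)$ counts the sets of $k+1$ cells whose earliest member is adjacent to all the others. Call these sets *fans*. The sum $\sum_a\binom{\delta(a)}k$ counts the sets of $k+1$ cells that have a greatest member. We inject the latter into the former, one box at a time.

Let $\mathcal U\times\mathcal V$ be the box of a set with greatest member $(x,y)$. Then $x=\max\mathcal U$ and $y=\min\mathcal V$, so the box determines $(x,y)$. The nodes of all its rows and columns lie in $[\bar y,\bar x]$. Since $\mathcal P$ is a multitree, $\mathcal U$ and $\mathcal V$ are chains. Moreover, all pairs in $\{x\}\times\mathcal V$ and in $\mathcal U\times\{y\}$ are cells.

Let $(x',y')$ be the earliest cell of the box. By Lemma 3, every set that has this box and contains $(x',y')$ is a fan. Apply the following two permutations of the cells of the box in turn.

1. For every $z\in\mathcal U$ such that $(z,y')$ is a cell, exchange $(z,y)$ and $(z,y')$.
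2. For every $z\in\mathcal V$ such that $(x',z)$ is a cell, exchange $(x,z)$ and $(x',z)$.

Consider a set that has this box and contains $(x,y)$. After the first permutation it contains $(x,y')$. It still meets column $y$, because it previously met column $y'$. Its rows and its other columns are unaffected, so its box is unchanged. By the same argument, after the second permutation it contains $(x',y')$ and has the same box. It is therefore a fan. This is the required injection.

**Equality.** For an outside-in order, Proposition 1 shows that every clique is a chain and that $d_\pi(a)\le\delta(a)$. Both bounds in (5) are therefore attained.

Finally, let the unknowns be scalar and suppose that $W_1(\pi)=\chi_1$. By (6), every edge has a full box. Take $j\sqsubseteq k\sqsubset l\sqsubseteq i$. The box $\{k,i\}\times\{j,l\}$ has exactly three cells, namely $(i,j)$, $(k,j)$ and $(i,l)$. The last two are not adjacent, since their box is not full. Lemma 3 then forces $(i,j)$ to be the earliest of the three.

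Taking $l=i$ or $k=j$, we find that $[j,i]$ precedes every proper subinterval that shares an endpoint with it. Any other subinterval satisfies $[l,k]\subset[j,k]\subset[j,i]$. Hence $\pi$ is outside-in. $\square$

### C. Elimination in Posets with Diamonds

If the conclusion of [1, Theorem 3] held for a poset with scalar unknowns, its outside-in orders would have $W_1\le\chi_1$. If the intervals also had bounded size, elimination would take $O(N)$ operations. The next theorem shows that no choice of order recovers these bounds in general.

**Theorem 2.** *Let the unknowns be scalar, let $r_i,w_i\ge2$ for all $i$, and let the data be generic.*

1. *If $\mathcal P$ contains a diamond, every order has $W_1(\pi)>\chi_1$.*
2. *There are arbitrarily large posets, all of whose intervals have at most four nodes, on which every order has $W_1(\pi)=\Omega(N^2)$ and $W_2(\pi)\ge K_2(\pi)=\Omega(N^3)$.*

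Together with Theorem 1, part 1 gives a converse to [1]. In this setting, $W_1(\pi)=\chi_1$ if and only if $\mathcal P$ is a multitree and $\pi$ is a reverse linear extension of $\mathrm{Int}(\mathcal P)$.

Some assumption on the blocks is necessary. If all of them are $1\times1$, the map $X\mapsto CXB$ is itself a triangular factor of $\boldsymbol E$, on any poset.

*Proof:* For part 1, let $u,v\in[t,s]$ be incomparable. Take $B=B_0$, and obtain $C$ from $C_0$ by placing $e_u^T+e_v^T$ in the second row of node $s$. The cells $(u,t)$ and $(v,t)$ are then coupled to each other and to nothing else. By Remark 1, they are adjacent for generic data in every order. Their box is not full, so this edge is additional to the edges counted in (6).

For part 2, let $\Gamma$ be a cubic expander on $h$ vertices. Its treewidth is $\Omega(h)$ [20], so every chordal graph containing $\Gamma$ has a clique of size $\Omega(h)$. Let $\mathcal P$ consist of the vertices of $\Gamma$ and, for each edge $f=uv$, two nodes with $t_f\sqsubset u,v\sqsubset s_f$. Each interval has at most four nodes, and $N=\Theta(h)$.

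Obtain $C$ from $C_0$ by placing $e_u^T-e_v^T$ in the second row of each $s_f$. Obtain $B$ from $B_0$ by placing $e_u+e_v$ in the second column of each $t_f$. By (3), the cells $(v,v)$ with $v\in\Gamma$ are decoupled from all others. On these cells $E$ equals $16I-A_\Gamma$, where $A_\Gamma$ is the adjacency matrix.

The off-diagonal entries of this matrix are nonpositive, and elimination only subtracts nonnegative quantities from them. Nothing cancels, so the graph of its factor is a chordal graph containing $\Gamma$. By Remark 1, $\mathcal G_\pi$ has a clique of size $\Omega(N)$ for generic data and every $\pi$. Both bounds follow. $\square$

### D. Arbitrary Algorithms on Multitrees

Let $\mathcal P$ be a multitree. Give node $i$ the weight $m_i=\min(p_i,q_i)$, and write $m(\mathcal T)=\sum_{i\in\mathcal T}m_i$. Set $\nu=m(\mathcal P)$ and $g=1+\lfloor\log\nu\rfloor$. Label each node by

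$$\alpha(i)=\lfloor\log m(\uparrow i)\rfloor,\qquad\beta(i)=\lfloor\log m(\downarrow i)\rfloor,$$

and call $\alpha(i)-\beta(i)$ its *level*. There are fewer than $2g$ levels. These labels adapt the symmetric centroid decomposition of Ganardi, Jeż and Lohrey [21], which was introduced for grammar compression.

**Lemma 4.** *Comparability is an equivalence relation on the nodes with a given label $(\alpha,\beta)$. If $j\sqsubset i$ have different labels, then $j$ has a smaller level than $i$.*

*Proof:* Suppose that $i,j,j'$ have the same label, and that $j,j'$ are comparable to $i$ but not to each other. Then both are ancestors of $i$ or both are descendants. In the first case, $\uparrow j$ and $\uparrow j'$ are disjoint, since there is no diamond. This gives $m(\uparrow i)\ge2^{\alpha+1}$, a contradiction. The second case is symmetric. Finally, $j\sqsubset i$ implies $\alpha(j)\le\alpha(i)$ and $\beta(j)\ge\beta(i)$, which proves the last claim. $\square$

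**Definition 5.** *The equivalence classes in Lemma 4 are the* spines *of $\mathcal P$. Each spine $\sigma$ is a chain, with least node $u_\sigma$ and greatest node $v_\sigma$. Define*

$$\Phi=\sum_\sigma\mu_\sigma,\qquad\mu_\sigma=\mu\big(m(\downarrow v_\sigma),\,m(\sigma),\,m(\uparrow u_\sigma)\big).$$

The two ends of a spine have the same label, so

$$m(\sigma)\le m(\uparrow v_\sigma)<2m(\uparrow u_\sigma),\qquad m(\sigma)\le m(\downarrow u_\sigma)<2m(\downarrow v_\sigma). \tag{7}$$

**Theorem 3.** *Let $\mathcal P$ be a multitree.*

1. *Every program that computes $X^\star$ on a nonempty open set of admissible data has length at least $\Phi/(16g^3)$.*
2. *If $r_i\ge2p_i$ for all $i$, every program that computes just the optimal value on such a set has length $\Omega(\Phi/g^3)$.*
3. *If $r_i,w_i\le\kappa m_i$ for all $i$, then for every $\epsilon>0$ there is an arithmetic program of length $O_{\kappa,\epsilon}(\nu^\epsilon\Phi)$ that computes $X^\star$ and the optimal value for all admissible data.*

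The constants do not depend on $\mathcal P$, and the programs in parts 1 and 2 may be tailored to $\mathcal P$. The theorem thus gives the complexity of each individual multitree.

**Example 2.** Take scalar unknowns and bounded data blocks. Let $\mathcal P$ have $t$ minimal nodes, followed by a chain of $h\le t$ nodes, followed by $t$ maximal nodes. The middle chain splits into at most three spines, and each remaining node contributes $O(t)$. Hence $\Phi=\Theta(\mu(t,h,t))$. For $h=\lfloor\sqrt t\rfloor$, the recent rectangular multiplication bounds of [22], [23] give complexity $t^{2+o(1)}$. By Corollary 1, every elimination order needs $\Omega(t^4)$ operations for generic data.

*Proof of Theorem 3:*

**A direct sum inside the incidence algebra.** Consider the bilinear map $(Y,Z)\mapsto YZ$ for $Y,Z\in\mathcal I(\mathcal P)$, with blocks of sizes $p_i\times p_j$ and $p_i\times q_j$ respectively. We claim that

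$$\text{the border rank of }(Y,Z)\mapsto YZ\text{ is at least }\Phi/(8g^3). \tag{8}$$

Group the spines by the triple $(\alpha,\beta,\gamma)$, where $\gamma=\lfloor\log m(\sigma)\rfloor$. There are at most $g^3$ groups. By (F1), some group $\mathcal F$ satisfies

$$\Phi/g^3\le\sum_{\sigma\in\mathcal F}\mu_\sigma\le8\,|\mathcal F|\,\mu(2^\beta,2^\gamma,2^\alpha).$$

Keep only the submatrices $Y[\downarrow v_\sigma,\sigma]$ and $Z[\sigma,\uparrow u_\sigma]$ for $\sigma\in\mathcal F$, and set all other entries to zero. Every entry of these submatrices is allowed in $\mathcal I(\mathcal P)$. Different spines use different variables, and the product belonging to $\sigma$ occupies the blocks $\downarrow v_\sigma\times\uparrow u_\sigma$.

These sets of output blocks are pairwise disjoint. Indeed, if $(i,j)$ belonged to two of them, the chain $[j,i]$ would contain two distinct spines with the same label, contrary to their definition. The map therefore restricts to a direct sum of $|\mathcal F|$ copies of $\langle2^\beta,2^\gamma,2^\alpha\rangle$. Fact (F3) gives (8).

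**Part 1.** By (2), $X^\star$ is a rational map defined at all admissible data. Consider the affine family

$$A=C_0ZB_0,\qquad B=B_0,\qquad C=C_0(I-Y).$$

For small $Y$ it is admissible, and $X^\star=(I-Y)^{-1}Z$. The mixed second derivative at $Y=Z=0$ is $(Y,Z)\mapsto YZ$. This map is therefore a restriction of the second derivative of $X^\star$ at $(0,B_0,C_0)$. Lemma 2 and (8) give $2T\ge\Phi/(8g^3)$.

**Part 2.** The gradient of the optimal value with respect to $A$ is $2(A-CX^\star B)$. Reverse differentiation [24] turns a program of length $T$ for a scalar function into one of length $O(T)$ for its gradient. This applies in our model, since the partial derivatives of a step are again allowed steps. We thus obtain a program of length $O(T)$ for the residual.

Since $r_i\ge2p_i$, there is a block diagonal $C_1$ with $C_1^TC_1=I$ and $C_1^TC_0=0$. Take

$$A=C_0ZB_0,\qquad B=B_0,\qquad C=C_0+C_1Y.$$

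The objective becomes $\|Z-X\|^2+\|YX\|^2$, so $X^\star=Z+O(\|Y\|^2\|Z\|)$. Consequently,

$$C_1^T(A-CX^\star B)B_0^T=-YZ+O(\|Y\|^3\|Z\|).$$

Lemma 2 and (8) apply as before.

**Part 3.** Constants may now depend on $\kappa$ and $\epsilon$. Consider matrices in $\mathcal I(\mathcal P)$ whose block dimensions at node $i$ are at most $\kappa m_i$. By (7) and (F1), their rows in a spine $\sigma$ have $O(\mu_\sigma)$ allowed entries. Sums, diagonal scalings and squared norms therefore cost $O(\Phi)$.

Call $YZ$, $\boldsymbol\Pi(Y^TZ)$ and $\boldsymbol\Pi(YZ^T)$ the *basic products*. For a spine $\sigma$, put $\mathcal D=\downarrow u_\sigma$ and $\mathcal U=\uparrow v_\sigma$. Then:

- $YZ$ is the sum over all spines of $Y[\mathcal D,\sigma]\,Z[\sigma,\mathcal U]$, padded with zeros.
- The rows $\sigma$ of $\boldsymbol\Pi(Y^TZ)$ can be read from $Y[\mathcal D,\sigma]^TZ[\mathcal D,\mathcal U]$.
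- The columns $\sigma$ of $\boldsymbol\Pi(YZ^T)$ can be read from $Y[\mathcal D,\mathcal U]\,Z[\sigma,\mathcal U]^T$.

By (7), (F1) and Lemma 1, each basic product costs $O(\nu^\epsilon\Phi)$.

We compute $L$ and $D$ one level at a time, in decreasing order. Let $L_+$ contain the rows of $L$ already found, with zeros elsewhere. Let $J$ be the diagonal projection onto the rows of the current level. Two basic products give

$$S=J\big(\boldsymbol\Pi(C^TC)-\boldsymbol\Pi(L_+^TDL_+)\big).$$

Let $\Lambda$ be block diagonal, equal to $L[\sigma]$ on each spine of the current level and to the identity elsewhere. Proposition 1 gives $\boldsymbol\Pi(C^TC)=\boldsymbol\Pi(L^TDL)$. By Lemma 4, each descendant of a node in $\sigma$ lies either in $\sigma$ or in a higher level. Hence

$$S=\boldsymbol\Pi(\Lambda^TJDL). \tag{9}$$

In particular, $S[\sigma]$ contains the lower triangle of the positive definite matrix $L[\sigma]^TD[\sigma]L[\sigma]$. Recursive dense factorization and inversion [10], which need no pivoting here, give $L[\sigma]$, $D[\sigma]$ and $L[\sigma]^{-1}$ in $O(m(\sigma)^{\omega+\epsilon})$ operations. By (7) and (F1), $m(\sigma)^\omega\le4\mu_\sigma$. These factorizations thus cost $O(\nu^\epsilon\Phi)$ over all spines.

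The map $Y\mapsto\boldsymbol\Pi(\Lambda^TY)$ is the adjoint of left multiplication by $\Lambda$ on $\mathcal I(\mathcal P)$. We can therefore invert (9):

$$JDL=\boldsymbol\Pi(\Lambda^{-T}S).$$

One more basic product and a scaling give all rows of $L$ in the current level.

To invert $L$, let $\Lambda_*$ be block diagonal with blocks $L[\sigma]$ for all spines, and set $Q=I-\Lambda_*^{-1}L$. A block $Q_{ij}$ vanishes unless $i$ has a higher level than $j$. Thus $Q^{2g}=0$, and

$$L^{-1}=(I+Q+\dots+Q^{2g-1})\Lambda_*^{-1}$$

takes $O(g)$ basic products.

Reversing the poset preserves the spines and $\Phi$, so the same procedure gives $\Delta$ and $M^{-1}$. For $Y,U,V\in\mathcal I(\mathcal P)$, taking adjoints shows that $\boldsymbol\Pi(U^TYV^T)=\boldsymbol\Pi(\boldsymbol\Pi(U^TY)V^T)$. Hence $R$, formula (4) and the residual take a bounded number of further basic products. The total length is $O(g\nu^\epsilon\Phi)$, and replacing $\epsilon$ by $\epsilon/2$ absorbs the factor $g$. $\square$

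The following estimate allows a direct comparison with Corollary 1.

**Corollary 2.** *For scalar unknowns on a multitree,*

$$\Phi\le8g\sum_{\mathcal T\in\mathrm{Int}(\mathcal P)}|\mathcal T|^{\omega-2}.$$

*Proof:* For a spine $\sigma$, put $a=|\downarrow v_\sigma|$, $b=|\sigma|$ and $c=|\uparrow u_\sigma|$. By (7), $a/b$ and $c/b$ exceed $1/2$. Hence

$$\mu_\sigma\le\lceil a/b\rceil\,\lceil c/b\rceil\, b^\omega\le4ac\,b^{\omega-2}.$$

Exactly $ac$ intervals contain $\sigma$, and each has at least $b$ nodes. Each interval contains at most one spine per level. Summing over the spines gives the claim. $\square$

## V. Conclusion

We have determined how far the multitree method of Amice and Parrilo can be improved. Among symmetric elimination orders it is exactly optimal for generic data, in both storage and work. For scalar unknowns and generic rectangular data blocks, its sparsity extends to no poset with a diamond. Among all algorithms, and for comparable block dimensions, the attainable cost is that of one rectangular matrix product per spine, up to a factor $O(\nu^\epsilon)$.

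These results concern exact arithmetic and do not address numerical stability. We also leave open whether pivots off the diagonal can improve on Theorem 1, and what the complexity of an individual poset with diamonds is.
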